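\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ai}{{\rm Ai}}

\title{Brownian reunion probabilities, Yang-Mills theory on the sphere and the Tracy-Widom laws: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Forrester, Majumdar and Schehr identified the normalized reunion probabilities of $N$ non-intersecting Brownian motions on $[0,L]$, for periodic, absorbing and reflecting boundaries, with Yang-Mills partition functions on the sphere. They also found Tracy-Widom limits near a critical length $L_c\sim\sqrt N$. We prove the correspondence and the limits by one short argument. The method of images gives a finite determinant whose entries are Taylor coefficients of elementary functions, and one estimate on a circle gives its limit. The three limits are $\mathcal F_2$, $\mathcal F_1$ and $\mathcal F_2/\mathcal F_1$, the last being a known correction to the original statement. For fixed $L/L_c>1$ the same estimate gives the right tail with its prefactor. An independent appendix obtains the left tail in variational form, together with the cubic law which makes the transition third order.
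\end{abstract}

\section{Introduction}

\subsection{Background results}

Yang-Mills theory on a sphere of area $A$, with a classical group $G$ of $M\times M$ matrices as gauge group, has the partition function
\begin{equation}\label{Z}
\mathcal Z(A;G)=\sum_R d_R^2\,e^{-AC_2(R)/2M}.
\end{equation}
Here $R$ runs over irreducible representations, $d_R$ is the dimension and $C_2(R)$ the quadratic Casimir. For $G={\rm U}(N)$ and large $N$, Douglas and Kazakov \cite{DK} found a third order transition at $A=\pi^2$ (see \cite{LM} for a rigorous treatment). Gross and Matytsin \cite{GM} found the Painlev\'e II equation in a window around this point.

The same equation governs the Tracy-Widom laws of the largest eigenvalue in the GUE and the GOE \cite{TW94,TW96}. If $q''=2q^3+sq$ and $q(s)\sim\Ai(s)$ as $s\to\infty$, these laws are
\[
\mathcal F_2(t)=e^{-\int_t^\infty(s-t)q^2(s)ds},\qquad
\mathcal F_1(t)=\mathcal F_2(t)^{1/2}\,e^{-\frac12\int_t^\infty q(s)ds}.
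\]
We use their standard determinantal forms. Let $B_t$ be the trace class operator on $L^2(0,\infty)$ with kernel $\Ai(x+y+t)$, so that $B_t^2$ is the Airy kernel shifted by $t$. Then, by \cite{FS} and \cite{TW94} respectively,
\begin{equation}\label{TW}
\mathcal F_1(t)=\det(1-B_t),\qquad \mathcal F_2(t)=\det(1-B_t)\det(1+B_t).
\end{equation}
These formulas serve only to name the limits that we compute.

Forrester, Majumdar and Schehr \cite{FMS} connected both subjects with non-intersecting Brownian motions. Their derivation of the Tracy-Widom limits rests on non-rigorous double scaling calculations from gauge theory. Several proofs followed. Liechty \cite{Li} carried out a Riemann-Hilbert analysis of discrete Gaussian orthogonal polynomials near saturation. Baik and Liu \cite{BL} treated the periodic sum in their study of the width of non-intersecting bridges. They used a Fredholm determinant on two complex contours, complex asymptotics of Hermite polynomials and trace class convergence. Nguyen and Remenik \cite{NR} treated the absorbing case, along with the location of the maximum, by passing from extended kernels to path-integral Fredholm determinants.

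\subsection{Statement of the problem and summary of results}

Start $N$ standard Brownian motions on $[0,L]$ at points $0<\epsilon_1<\dots<\epsilon_N$. Let $R_L$ be the probability density that at time $1$ they occupy the same set of points, without having met. The normalized reunion probability is
\[
Q=\lim_{\epsilon\to0}R_L/R_\infty .
\]
By the Karlin-McGregor formula \cite{KM}, $R_L=(2\pi)^{-N/2}\det[p(\epsilon_i,\epsilon_j)]$, where $p/\sqrt{2\pi}$ is the one-particle heat kernel. The method of images expresses $p$ through
\begin{equation}\label{Theta}
\Theta(x)=\sum_{m\in\mathbb Z}\omega^m e^{-(x+m\ell)^2/2},\qquad \omega=\pm1,
\end{equation}
where for $L=\infty$ only the term $m=0$ is kept. Each model has a period $\ell$, an integer $M$ and a set $J$ of $N$ indices.

\medskip\noindent{\bf Model I} (periodic, $Q=\tilde G_N(L)$). Here $p(x,y)=\Theta(x-y)$ and
\[
\ell=L,\qquad M=N,\qquad J=\{0,1,\dots,N-1\}.
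\]
On a circle the Karlin-McGregor formula requires $\omega=(-1)^{N-1}$, the sign of a cyclic permutation \cite{LW}, whereas \cite{FMS} takes $\omega=1$ for all $N$. We allow either sign.

\medskip\noindent{\bf Model II} (absorbing, $Q=\tilde F_N(L)$). Here $p(x,y)=\Theta(x-y)-\Theta(x+y)$, $\omega=1$ and
\[
\ell=2L,\qquad M=2N,\qquad J=\{1,3,\dots,2N-1\}.
\]
The ratio $\tilde F_N(L)$ is the distribution function of the maximal height $H_N$ of $N$ non-intersecting Brownian excursions.

\medskip\noindent{\bf Model III} (reflecting, $Q=\tilde E_N(L)$). Here $p(x,y)=\Theta(x-y)+\Theta(x+y)$, $\omega=1$ and
\[
\ell=2L,\qquad M=2N,\qquad J=\{0,2,\dots,2N-2\}.
\]

Put $V_J(n)=\det[n_i^{\,j}]_{1\le i\le N,\,j\in J}$. With $\Delta$ the Vandermonde product, this is $\Delta(n)$, $\Delta(n^2)\prod_i n_i$ and $\Delta(n^2)$ in the three models. Let $\Lambda=\mathbb Z$ if $\omega=1$ and $\Lambda=\mathbb Z+\frac12$ if $\omega=-1$. The main theorem is the following.

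\begin{theorem}\label{main}
{\rm (a)} For all $N\ge1$ and $L>0$, with $h=2\pi/\ell$,
\begin{equation}\label{sum}
Q=\frac{1}{N!\,(2\pi)^{N/2}}\prod_{j\in J}\frac{h^{2j+1}}{j!}\;\sum_{n\in\Lambda^N}V_J(n)^2e^{-h^2|n|^2/2}.
\end{equation}
Up to the explicit factor in \eqref{YM}, the sum is $\mathcal Z(4\pi^2M/\ell^2;G)$. The group $G$ is ${\rm U}(N)$ in Model I with $\omega=(-1)^{N-1}$, ${\rm Sp}(2N)$ in Model II and ${\rm SO}(2N)$ in Model III.

{\rm (b)} Let $N\to\infty$, with $L$ varying so that $2^{2/3}M^{1/6}(\ell-2\sqrt M)\to t\in\mathbb R$. Then, for either sign $\omega$ in Model I,
\[
\tilde G_N(L)\to\mathcal F_2(t),\qquad
\tilde F_N(L)\to\mathcal F_1(t),\qquad
\tilde E_N(L)\to\mathcal F_2(t)/\mathcal F_1(t).
\]
In particular $2^{11/6}N^{1/6}(H_N-\sqrt{2N})$ converges in law to $\mathcal F_1$.
\end{theorem}

For Model III, the 2010 version of \cite{FMS} states the limit $\mathcal F_1$ and the area $4\pi^2N/L^2$. The correct values are $\mathcal F_2/\mathcal F_1$ and $2\pi^2N/L^2$, as already found in \cite{SMCF}.

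The tails and the order of the transition were drawn in \cite{FMS} from the gauge theory literature, as consequences of the correspondence. We prove them directly in the following form.

\begin{theorem}\label{tails}
Fix $r>0$, put $\ell=2r\sqrt M$ and let $N\to\infty$.

{\rm (a)} For $r>1$ set
\[
\delta=\sqrt{1-r^{-2}},\qquad \kappa=2r^2\delta-\log\frac{1+\delta}{1-\delta}>0,\qquad
T_M=\frac{e^{-M\kappa}}{2r^2\sqrt{2\pi M\delta}}.
\]
Then, with $\sim$ meaning that the ratio tends to $1$,
\[
1-\tilde G_N\sim\omega(-1)^NT_N,\qquad
1-\tilde F_N\sim\frac{1+\delta}{2\delta}T_{2N},\qquad
1-\tilde E_N\sim-\frac{1-\delta}{2\delta}T_{2N}.
\]

{\rm (b)} In each model $(NM)^{-1}\log Q\to-\phi(r)$, where $\phi$ is given by the variational formula \eqref{phi}. One has $\phi(r)=0$ for $r\ge1$, while
\[
\phi(r)=\tfrac13(1-r^2)^3+O((1-r)^4)\qquad\text{as } r\uparrow1 .
\]
\end{theorem}

The contribution of this paper is the method rather than these statements.

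\medskip
$\bullet$ Theorem \ref{main}(b) is proved from the sum over images, without using \eqref{sum}. Multiplying the heat kernel by $e^{(x^2+y^2)/2}$ turns its free part into $e^{xy}$, whose matrix of Taylor coefficients is diagonal. The corner of the remaining matrix converges entry by entry to $\Ai(x+y+t)$.

\medskip
$\bullet$ The tools are Cauchy's formula, the inequality $1+x\le e^x$, Hadamard's inequality and dominated convergence. No orthogonal polynomials, Riemann-Hilbert problems, extended kernels or trace norm estimates occur, and the contour is never split.

\medskip
$\bullet$ One estimate covers all three models, in the critical window and in the right tail.

\medskip
Several ingredients have precedents. For Model II, a finite determinant of Hermite polynomial sums was derived from the Karlin-McGregor formula in \cite{KIK}. The closest formula to ours is \cite[Theorem 1.5]{NR}: our matrix for Model II is, up to diagonal conjugation, the matrix of their operator in the Hermite basis. In gauge theory the sum over images is the instanton expansion \cite{MP,GM}. The function $f$ in Lemma \ref{key} is familiar from Laguerre asymptotics, and it appears in Rahman's formula for bridges below a single wall \cite{Ra}. Passing to the limit in a discrete Fredholm series by Hadamard's inequality is standard, as is the Coulomb gas argument of Appendix A.1; see \cite{Jo}.

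Section 2 proves the correspondence and derives the determinant. Section 3 treats Model I, and Section 4 reads off Models II and III from the same calculation. The appendix proves Theorem \ref{tails}(b). Neither it nor Section 3.3 is needed for Theorem \ref{main}.

\section{Correspondence with Yang-Mills theory, and a second formula}

\subsection{Merging the starting points}

\begin{lemma}\label{conf}
Let $P(x,y)=\sum_{j,k}P_{jk}x^jy^k$ be either $\Theta(x-y)$ or $e^{(x^2+y^2)/2}\Theta(x-y)$. Then
\[
Q=\det[\,j!\,P_{jk}]_{j,k\in J}.
\]
\end{lemma}

\begin{proof}
For any entire function $P$, taking divided differences in the rows and columns gives
\[
\det[P(\epsilon_i,\epsilon_j)]/\Delta(\epsilon)^2\to\det[P_{jk}]_{0\le j,k<N}\qquad(\epsilon\to0).
\]
Our functions satisfy $P(-x,-y)=P(x,y)$, so $P_{jk}=0$ for $j+k$ odd. Thus $P(x,y)-P(x,-y)$ is $2xy$ times the series in $x^2,y^2$ with coefficients $P_{2j+1,2k+1}$. Likewise $P(x,y)+P(x,-y)$ is twice the series with coefficients $P_{2j,2k}$. Applying the same limit to these series, we find in every model
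\[
\det[p(\epsilon_i,\epsilon_j)]/V_J(\epsilon)^2\to c\det[P_{jk}]_{j,k\in J},
\]
with $c=1$ in Model I and $c=2^N$ otherwise. This holds for both choices of $P$, because the factor $e^{(x^2+y^2)/2}$ multiplies the left side by $e^{|\epsilon|^2}\to1$. For $L=\infty$ the second choice is $e^{xy}$, and the limit is $c\prod_{j\in J}1/j!$. Take the ratio.
\end{proof}

\subsection{The sum over representations}

Poisson summation gives $\Theta(x-y)=\frac{h}{\sqrt{2\pi}}\sum_{n\in\Lambda}e^{-h^2n^2/2}e^{ihn(x-y)}$. For the first choice of $P$ we therefore have
\[
j!\,P_{jk}=\frac{h}{\sqrt{2\pi}}\,\frac{i^{\,j-k}}{k!}\sum_{n\in\Lambda}(hn)^{j+k}e^{-h^2n^2/2}.
\]
The factor $i^{\,j-k}$ does not affect the determinant, and the Cauchy-Binet formula gives \eqref{sum}.

Label an irreducible representation of $G$ by $n=\lambda+n^0$, where $\lambda$ is its highest weight and $n^0$ is half the sum of the positive roots. The labels are
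\[
\begin{array}{lll}
{\rm U}(N):& n_1>\dots>n_N,& n_i\in\mathbb Z+\frac{N-1}2,\\
{\rm Sp}(2N):& n_1>\dots>n_N>0,& n_i\in\mathbb Z,\\
{\rm SO}(2N):& n_1>\dots>n_{N-1}>|n_N|,& n_i\in\mathbb Z.
\end{array}
\]
The classical dimension and Casimir formulas read $d_R=V_J(n)/V_J(n^0)$ and $C_2(R)=|n|^2-|n^0|^2$. The Weyl group $W$ has order $N!$, $2^NN!$ and $2^{N-1}N!$ respectively. It preserves the summand in \eqref{sum}, acts freely on the lattice points with $V_J(n)\ne0$, and has one label in each such orbit. Hence, with $A=Mh^2$,
\begin{equation}\label{YM}
\sum_{n\in\Lambda^N}V_J(n)^2e^{-h^2|n|^2/2}=|W|\,V_J(n^0)^2\,e^{-A|n^0|^2/2M}\,\mathcal Z(A;G).
\end{equation}
This proves Theorem \ref{main}(a). In \cite{FMS} the ${\rm U}(N)$ partition function is written as a sum over $\mathbb Z^N$ for every $N$. The correspondence in that convention is \eqref{sum} with $\omega=1$.

\subsection{The sum over images}

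The second choice of $P$ is
\[
P(x,y)=\sum_{m\in\mathbb Z}\omega^m\,e^{x(y-m\ell)}\,e^{m\ell y-m^2\ell^2/2}.
\]
Put $\nu=\ell^2/4$ and $y=\ell w/2$, and write $[w^k]$ for the coefficient of $w^k$. Then
\[
j!\,P_{jk}=(\ell/2)^{j-k}\sum_{m\in\mathbb Z}\omega^m\,[w^k]\,(w-2m)^je^{2\nu m(w-m)}.
\]
The factor $(\ell/2)^{j-k}$ does not affect the determinant. The term $m=0$ is the identity matrix, and the substitution $w\to-w$ pairs $-m$ with $m$. Lemma \ref{conf} becomes
\begin{gather}
Q=\det\Big[\mathbf 1_{j=k}+\omega\big((-1)^j+(-1)^k\big)c_{jk}\Big]_{j,k\in J},\label{det}\\
c_{jk}=\sum_{m\ge1}\omega^{m-1}[w^k]\,(2m-w)^je^{2\nu m(w-m)}.\label{c}
\end{gather}
For $N=1$ in Model II this is the classical formula $1+2\sum_{m\ge1}(1-4m^2L^2)e^{-2m^2L^2}$ for the height of one excursion.

The matrix in \eqref{det} does not couple even and odd indices. For $\sigma=\pm1$ define
\[
D_M^\sigma(\ell)=\det[\mathbf 1_{j=k}+2\sigma\omega\,c_{jk}],\qquad 0\le j,k<M,\quad(-1)^j=(-1)^k=\sigma .
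\]
The three reunion probabilities are then
\begin{equation}\label{blocks}
\tilde G_N(L)=D_N^+(L)\,D_N^-(L),\qquad \tilde F_N(L)=D^-_{2N}(2L),\qquad \tilde E_N(L)=D^+_{2N}(2L).
\end{equation}

\section{Walkers on a circle: Model I}

\subsection{An estimate for the matrix entries}

\begin{lemma}\label{key}
Let $0<\delta<1$ and $\nu\ge\max\{3M/4,\;M/(1+\delta)^2\}$. Put
\[
f(w)=\Big(\frac{2-w}{w}\Big)^Me^{2\nu(w-1)},\qquad
\beta=\frac4{\pi^2}(1-\delta)\Big(\nu-\frac M{(1+\delta)^2}\Big).
\]
For integers $1\le u,v\le M$, and with $w=(1-\delta)e^{i\theta}$,
\begin{equation}\label{int}
c_{M-u,M-v}=\frac1{2\pi}\int_{-\pi}^{\pi}f(w)\,(2-w)^{-u}w^v\,(1+\eta)\,d\theta ,
\end{equation}
where $\eta=\eta(u,\theta)$ satisfies $|\eta|\le3e^{-M}$. Moreover
\begin{equation}\label{bound}
|f(w)\,(2-w)^{-u}w^v|\le f(1-\delta)\,e^{-\beta\theta^2}\,e^{-\delta(u+v)/2}.
\end{equation}
\end{lemma}

\begin{proof}
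Apply Cauchy's formula to \eqref{c} on the circle $|w|=1-\delta$. The term $m=1$ gives \eqref{int} with $\eta=0$. For $m\ge2$, the ratio of the $m$-th integrand to the first has modulus
\[
\Big|1+\frac{2m-2}{2-w}\Big|^{M-u}e^{2\nu(m-1)({\rm Re}\,w-m-1)}\le(2m-1)^Me^{-2\nu m(m-1)}\le e^{-mM/2},
\]
because $2m-1\le e^m$ and $2\nu(m-1)\ge3M/2$. These bounds add up to less than $3e^{-M}$.

Next, ${\rm Re}\,w-1=-\delta-(1-\delta)(1-\cos\theta)$ and
\[
|2-w|^2=(1+\delta)^2+4(1-\delta)(1-\cos\theta)\le(1+\delta)^2\exp\frac{4(1-\delta)(1-\cos\theta)}{(1+\delta)^2}.
\]
Therefore
\[
|f(w)|\le f(1-\delta)\exp\Big[-2(1-\delta)(1-\cos\theta)\Big(\nu-\frac M{(1+\delta)^2}\Big)\Big].
\]
Now \eqref{bound} follows from $1-\cos\theta\ge2\theta^2/\pi^2$, together with $|2-w|\ge1+\delta\ge e^{\delta/2}$ and $|w|\le e^{-\delta/2}$.
\end{proof}

\subsection{Double scaling limit}

Suppose that $M\to\infty$ and $2^{2/3}M^{1/6}(\ell-2\sqrt M)\to t$. We show that, for each choice of the signs $\sigma$ and $\omega$,
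\begin{equation}\label{limit}
D_M^\sigma(\ell)\to\det(1+\sigma\omega B_t).
\end{equation}

Take $\delta=(2M)^{-1/3}$. The hypothesis gives $2\delta(\nu-M)\to t$. Since $2M\delta^3=1$, it follows that $\beta\delta^2\to4/\pi^2$, and Lemma \ref{key} applies for large $M$. Substitute $\theta=\delta s$ and write $w=1-\delta\zeta_M$. For fixed $s$ we have $\zeta_M\to\zeta:=1-is$, and
\[
\log f(w)=M\Big(\log\frac{1+\delta\zeta_M}{1-\delta\zeta_M}-2\delta\zeta_M\Big)-2\delta(\nu-M)\zeta_M\;\to\;\frac{\zeta^3}3-t\zeta .
\]
The case $s=0$ shows that $f(1-\delta)$ is bounded. By \eqref{bound}, the integrand in \eqref{int} is therefore at most a constant times $e^{-s^2/3}e^{-\delta(u+v)/2}$ on the whole circle, for large $M$. Hence, with $C$ independent of $M$, $u$ and $v$,
\begin{equation}\label{dom}
\delta^{-1}|c_{M-u,M-v}|\le Ce^{-\delta(u+v)/2}.
\end{equation}
If $\delta u\to x$ and $\delta v\to y$, then $(2-w)^{-u}w^v\to e^{-(x+y)\zeta}$, and dominated convergence gives
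\begin{equation}\label{airy}
\delta^{-1}c_{M-u,M-v}\to\frac1{2\pi}\int_{-\infty}^\infty e^{\zeta^3/3-(x+y+t)\zeta}\,ds=\Ai(x+y+t).
\end{equation}

It remains to pass from the entries to the determinant. List the indices of $D_M^\sigma$ in decreasing order, and assign to them the cells $[0,2\delta),[2\delta,4\delta),\dots$. A point $x$ in the cell of the index $M-u$ satisfies $|x-\delta u|\le2\delta$. The cells exhaust $[0,\infty)$ in the limit, since $\delta M\to\infty$. Let $K_M(x,y)=\delta^{-1}c_{jk}$ when $x$ and $y$ lie in the cells of $j$ and $k$, and let $K_M=0$ elsewhere. As each cell has length $2\delta$, the expansion of $D_M^\sigma$ in principal minors is exactly
\[
D_M^\sigma(\ell)=\sum_{n\ge0}\frac{(\sigma\omega)^n}{n!}\int_{(0,\infty)^n}\det[K_M(x_i,x_j)]_{i,j=1}^n\,dx .
\]
By \eqref{airy}, $K_M(x,y)\to\Ai(x+y+t)$ pointwise. By \eqref{dom}, $|K_M(x,y)|\le C'e^{-(x+y)/2}$, so Hadamard's inequality bounds the $n\times n$ determinant by $C'^{\,n}n^{n/2}e^{-\sum x_i}$. Since $\sum_nC'^{\,n}n^{n/2}/n!<\infty$, dominated convergence shows that the series tends to the Fredholm series of $\det(1+\sigma\omega B_t)$. This proves \eqref{limit}.

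By \eqref{blocks} and \eqref{TW}, for either sign $\omega$,
\[
\tilde G_N(L)\to\det(1+B_t)\det(1-B_t)=\mathcal F_2(t).
\]

\subsection{Right large deviation tail}

Now let $\nu=r^2M$ with $r>1$ fixed, and take $\delta=\sqrt{1-r^{-2}}$ in Lemma \ref{key}. Then $\beta$ is a fixed positive multiple of $M$, and $f(1-\delta)=e^{-M\kappa}$. At $\theta=0$ the first two $\theta$-derivatives of $\log f$ are $0$ and $-4M\delta/(1+\delta)^2$. So with $\theta=s/\sqrt M$ we have $e^{M\kappa}f(w)\to e^{-2\delta s^2/(1+\delta)^2}$. Dominated convergence gives
\[
\frac{c_{M-u,M-v}}{T_M}\to r^2(1+\delta)^{1-u}(1-\delta)^v,\qquad
\frac{|c_{M-u,M-v}|}{T_M}\le Ce^{-\delta(u+v)/2},
\]
the limit for fixed $u,v$ and the bound for all $u,v$.

Expand \eqref{det} in principal minors. By Hadamard's inequality, those of size at least two contribute $O(T_M^2)$. Only the trace matters, and so in all three models
\begin{equation}\label{trace}
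\frac{Q-1}{T_M}=2\omega(-1)^Mr^2(1+\delta)\sum_{u:\,M-u\in J}\Big(-\frac{1-\delta}{1+\delta}\Big)^u+o(1).
\end{equation}
In Model I the sum runs over $1\le u\le M$ and tends to $-(1-\delta)/2$. As $r^2(1-\delta^2)=1$, we obtain $1-\tilde G_N\sim\omega(-1)^NT_N$.

\section{Walkers between two walls: Models II and III}

By \eqref{blocks}, these two models are the two factors of Model I for $2N$ walkers on a circle of length $2L$, with $\omega=1$. No further estimate is needed.

\subsection{Double scaling limit}

With $M=2N$ and $\ell=2L$, the scaling variable is $2^{11/6}N^{1/6}(L-\sqrt{2N})$. If it tends to $t$, then \eqref{limit} and \eqref{TW} give
\[
\tilde F_N(L)\to\det(1-B_t)=\mathcal F_1(t),\qquad
\tilde E_N(L)\to\det(1+B_t)=\mathcal F_2(t)/\mathcal F_1(t).
\]
This completes the proof of Theorem \ref{main}.

\subsection{Right large deviation tail}

In Model II the sum in \eqref{trace} runs over odd $u$ and tends to $-(1-\delta^2)/4\delta$. In Model III it runs over even $u$ and tends to $(1-\delta)^2/4\delta$. Substituting these values completes the proof of Theorem \ref{tails}(a). The exponent $2N\kappa$ is twice that of Model I. This agrees with \cite{SMCF}; the factor $2$ is missing in the 2010 version of \cite{FMS}.

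\section{Conclusion}

The Yang-Mills correspondence and the Tracy-Widom limits come from two expansions of one determinant. Fourier modes give the sum over representations. Images give the identity matrix plus a perturbation, and near the critical length only the two nearest images matter. They add with opposite signs on even and odd indices, which produces $\det(1+B_t)$ and $\det(1-B_t)$. Walls select one of these factors, and the circle keeps both. The factorization of $\mathcal F_2$ in \eqref{TW} is thus the limit of the identity $\tilde G_{2N}(2L)=\tilde E_N(L)\tilde F_N(L)$, valid for $\omega=1$.

\appendix
\section{The left tail and the order of the transition}

We prove Theorem \ref{tails}(b). For a bounded signed density $\mu$ which is $O(y^{-2})$ at infinity, put
\[
U^\mu(y)=-\int\log|y-y'|\,\mu(y')\,dy',\qquad \mathcal E(\mu)=\int U^\mu\mu .
\]
If $\int\mu=0$ then $\mathcal E(\mu)\ge0$. Indeed $-\log d=\int_0^\infty(e^{-sd}-e^{-s})\,ds/s$, and the kernel $e^{-s|y-y'|}$ is positive definite. It follows that
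\[
I(\rho)=2\int y^2\rho+\mathcal E(\rho)
\]
is convex on bounded probability densities of compact support. Call such a density admissible if $\rho\le2r/\pi$. Let $I_*$ be the infimum of $I$ over admissible densities, and set
\begin{equation}\label{phi}
\phi(r)=I_*-\tfrac34-\log2 .
\end{equation}
This is the constrained problem of Douglas and Kazakov. We neither use nor rederive its solution in elliptic integrals \cite{DK,LM}.

\subsection{The free energy}

Constants here may depend on $r$. In \eqref{sum} put $x_i=an_i$, where $a=\pi/(2rM)$. Stirling's formula gives
\[
\log Q=NM\big(\tfrac34+\log2\big)+\log S+O(N\log N),\qquad S=\sum_{x\in(a\Lambda)^N}V_J(x)^2e^{-2M|x|^2}.
\]
We must show that $(NM)^{-1}\log S\to-I_*$.

To each $x$ with $V_J(x)\ne0$ attach $M$ non-overlapping cells: $[x_i,x_i+a]$ in Model I, and $\pm[\,|x_i|,|x_i|+a]$ otherwise. The density $\rho_x$ equal to $1/(Ma)=2r/\pi$ on these cells is admissible. Uniformly in $x$,
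\begin{equation}\label{cells}
\log\big(V_J(x)^2e^{-2M|x|^2}\big)=-NM\,I(\rho_x)+O\Big(N\log N+\sum_i|x_i|\Big).
\end{equation}
To see this, note that for $i\ne j$ each factor $|x_i-x_j|$, or $\big||x_i|\pm|x_j|\big|$, of $|V_J|$ equals $da$ for an integer $d\ge1$. Averaging its logarithm over the two corresponding cells changes it by $O(1/d)$. For given $i$ each $d$ occurs at most three times, so these errors total $O(N\log N)$. The terms with $i=j$, the factor $x_i^2$ in Model II and the averaging of $2Mx_i^2$ each cost $O(\log N+|x_i|)$.

For the upper bound, $\log|y-y'|\le|y|+|y'|$ gives $I(\rho)\ge\int y^2\rho-1$. Hence
\[
NM\,I(\rho_x)\ge(NM-N)I_*+N\int y^2\rho_x-N .
\]
Inserting this in \eqref{cells} and summing over $x$ yields
\[
S\le e^{-NMI_*+O(N\log N)}\Big(\sum_{y\in a\Lambda}e^{-y^2+C|y|}\Big)^N=e^{-NMI_*+O(N\log N)}.
\]

For the lower bound, take any admissible $\rho$. In Models II and III replace it by its even part, which by convexity does not increase $I$. For $1\le i\le N$ take the lowest quantile of $\rho$ at level $i/M$ in Model I, and at level $\frac12+i/M$ otherwise. Round it down to a point $x_i\in a\Lambda$. Since $\rho\le1/(Ma)$, these points are distinct, and positive in Models II and III. The densities $\rho_x$ converge weakly to $\rho$, with a common bound and a common compact support, so $I(\rho_x)\to I(\rho)$. Keeping this one term of $S$ gives $\liminf(NM)^{-1}\log S\ge-I(\rho)$, as required.

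\subsection{The cubic law}

Let $\rho_0(y)=\frac2\pi\sqrt{1-y^2}$ on $[-1,1]$. It is classical that $U^{\rho_0}(y)+y^2$ equals $\frac12+\log2$ on $[-1,1]$ and is larger outside. Hence $I(\rho_0)=\frac34+\log2$, and
\begin{equation}\label{quad}
I(\rho)-I(\rho_0)\ge\mathcal E(\rho_0-\rho)\ge0,
\end{equation}
with equality in the first step if $\rho$ is supported in $[-1,1]$. For $r\ge1$ the density $\rho_0$ is admissible, so $\phi(r)=0$.

Now let $b=\sqrt{1-r^2}$ be small and positive. Both bounds on $\phi$ come from the signed density
\[
\mu(y)=\frac1\pi\Big(b^2-y^2+|y|\sqrt{(y^2-2b^2)_+}\Big).
\]
The function $g(z)=b^2-z^2+z\sqrt{z^2-2b^2}$ is analytic in the upper half-plane, is $O(z^{-2})$ at infinity, and has real part $\pi\mu$ on the real line. So $g(z)=i\int\mu(y)\,dy/(z-y)$. It follows that $\int\mu=0$ and that $(U^\mu)'(y)=-{\rm Im}\,g(y)=-y\sqrt{(2b^2-y^2)_+}$. Since $U^\mu$ vanishes at infinity,
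\[
U^\mu(y)=\tfrac13(2b^2-y^2)_+^{3/2},\qquad \int U^\mu=O(b^4),\qquad \mathcal E(\mu)=\tfrac13b^6 .
\]

\emph{Lower bound.} If $\rho$ is admissible, then $\rho_0-\rho\ge\rho_0-2r/\pi=\mu+O(b^4)$ on the support of $U^\mu$. Using $\mathcal E(\rho_0-\rho-\mu)\ge0$ and $U^\mu\ge0$, we get
\[
\mathcal E(\rho_0-\rho)\ge2\int U^\mu(\rho_0-\rho)-\mathcal E(\mu)\ge\tfrac13b^6-O(b^8).
\]
By \eqref{quad}, the same bound holds for $\phi(r)$.

\emph{Upper bound.} We have $\mu\le0$ for $|y|\ge b$, and $\mu=O(b^4/y^2)$ for $|y|\ge\frac12$. Form $\mu_1$ by removing the part of $\mu$ outside $[-1,1]$ and spreading its mass uniformly over $[\frac12,1]$. The difference $\mu_1-\mu$ is $O(b^4/(1+y^2))$ and is supported where $U^\mu=0$. Hence $\mathcal E(\mu_1)=\frac13b^6+O(b^8)$.

We check that $\rho=\rho_0-\mu_1/r$ is admissible for small $b$. It has mass one. It is nonnegative, because $\mu_1$ is positive only on $(-b,b)$, where it is at most $b^2/\pi$. On $[\frac12,1]$ we have $\rho\le\sqrt3/\pi+O(b^4)<2r/\pi$. On the rest of $[-1,1]$, the inequality $2r\sqrt{1-y^2}\le r^2+1-y^2$ gives
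\[
\rho_0-\frac{2r}\pi\le\frac{b^2-y^2}{\pi r}\le\frac{\mu_1}{r}.
\]
The equality case of \eqref{quad} now yields $\phi(r)\le\mathcal E(\mu_1)/r^2=\frac13b^6+O(b^8)$. This completes the proof of Theorem \ref{tails}.

\begin{thebibliography}{99}
\bibitem{BL} J. Baik and Z. Liu, Discrete Toeplitz/Hankel determinants and the width of non-intersecting processes, arXiv:1212.4467.
\bibitem{DK} M. R. Douglas and V. A. Kazakov, Large $N$ phase transition in continuum QCD$_2$, Phys. Lett. B 319 (1993) 219.
\bibitem{FS} P. L. Ferrari and H. Spohn, A determinantal formula for the GOE Tracy-Widom distribution, J. Phys. A 38 (2005) L557.
\bibitem{FMS} P. J. Forrester, S. N. Majumdar and G. Schehr, Non-intersecting Brownian walkers and Yang-Mills theory on the sphere, Nucl. Phys. B 844 (2011) 500, arXiv:1009.2362; erratum, Nucl. Phys. B (2012).
\bibitem{GM} D. J. Gross and A. Matytsin, Instanton induced large $N$ phase transitions in two and four dimensional QCD, Nucl. Phys. B 429 (1994) 50.
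\bibitem{Jo} K. Johansson, Shape fluctuations and random matrices, Commun. Math. Phys. 209 (2000) 437.
\bibitem{KM} S. Karlin and J. McGregor, Coincidence probabilities, Pacific J. Math. 9 (1959) 1141.
\bibitem{KIK} N. Kobayashi, M. Izumi and M. Katori, Maximum distributions of bridges of noncolliding Brownian paths, arXiv:0808.3635.
\bibitem{LM} T. L\'evy and M. Ma\"ida, On the Douglas-Kazakov phase transition, arXiv:1503.00502.
\bibitem{Li} K. Liechty, Nonintersecting Brownian motions on the half-line and discrete Gaussian orthogonal polynomials, arXiv:1111.4239.
\bibitem{LW} K. Liechty and D. Wang, Nonintersecting Brownian motions on the unit circle, Ann. Probab. 44 (2016) 1134, arXiv:1312.7390.
\bibitem{MP} J. A. Minahan and A. P. Polychronakos, Classical solutions for two-dimensional QCD on the sphere, Nucl. Phys. B 422 (1994) 172.
\bibitem{NR} G. B. Nguyen and D. Remenik, Extreme statistics of non-intersecting Brownian paths, arXiv:1611.10294.
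\bibitem{Ra} M. Rahman, The extreme statistics of some noncolliding Brownian processes, arXiv:2604.03206.
\bibitem{SMCF} G. Schehr, S. N. Majumdar, A. Comtet and P. J. Forrester, Reunion probability of $N$ vicious walkers: typical and large fluctuations for large $N$, arXiv:1210.4438.
\bibitem{TW94} C. A. Tracy and H. Widom, Level-spacing distributions and the Airy kernel, Commun. Math. Phys. 159 (1994) 151.
\bibitem{TW96} C. A. Tracy and H. Widom, On orthogonal and symplectic matrix ensembles, Commun. Math. Phys. 177 (1996) 727.
\end{thebibliography}

\end{document}
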